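# The Choice of a Risk Limit Under Living Standard Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A retiree with no income and no bequest motive consumes and invests optimally under a limit on her stock holding. The limit is a smooth concave function of wealth. We measure living standard risk by the probability that her marginal utility rises by a given factor before she dies. Under CRRA utility this is the probability of a given percentage fall from initial consumption. If her rate of time preference $\delta$ equals the interest rate $r$, a fixed dollar cap has no effect on this risk, even in an incomplete Brownian market. In the Black–Scholes market with a nondecreasing hazard rate, the cap weakly raises the risk if $\delta>r$ and weakly lowers it if $\delta<r$, strictly so under CRRA utility. In that market, with risk premium $\mu$, volatility $\sigma$ and $0<\delta-r\le\mu^2/(2\sigma^2)$, a limit raises the risk of no retiree if and only if its slope is everywhere at least $2(\delta-r)/\mu$. For CRRA utility, a constant hazard rate and zero interest, an explicit leverage limit minimizes the risk among all smooth concave limits.

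## 1 Introduction

A retiree lives on her savings for an unknown number of years and cannot make up a loss by working. She is therefore exposed to a large fall in consumption at some date before death. Tian and Zhu (2022a), following Kenneth French, call this *living standard risk*. They propose to control it with a *risk capacity constraint*, a fixed cap on the dollars held in stock. From the instantaneous variance of the portfolio return, they argue that the cap reduces this risk and that a leverage constraint does not. They do not compute the lifetime risk itself. Since the retiree adjusts her spending to the limit, it is not clear which limits reduce it.

This paper studies that question for all limits that are smooth concave functions of wealth. Throughout, the retiree has no income or bequest motive, her utility satisfies the Inada conditions and a mild growth condition, and she follows an optimal plan. The risk is the probability that marginal utility rises by a given factor during her lifetime. Under CRRA utility, it is the probability that consumption ever falls to a given fraction of its initial level. We obtain four results.

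First, the risk obeys an exact identity in any market driven by Brownian motion (Proposition 2). If $\delta=r$, a convex dollar constraint that does not depend on wealth has no effect on it. A retiree with relative risk aversion $R$ sees her consumption fall to the fraction $f$ with probability $f^R$, whatever her wealth, her mortality, the market or the cap.

Second, in the Black–Scholes market with a nondecreasing hazard rate, the effect of a dollar cap has the sign of $\delta-r$ (Proposition 4). This holds weakly for every utility function and strictly for CRRA utility. The consumption model of Tian and Zhu (2022a) has $\delta>r=0$, so there every cap increases the lifetime risk.

Third, in the same market we determine which limits raise the risk of no retiree (Proposition 5). For a constant hazard rate, they are exactly the limits whose slope is everywhere at least an explicit number. If $0<\delta-r\le\mu^2/(2\sigma^2)$, the critical slope over all hazard rates is $2(\delta-r)/\mu$. The level of the limit does not enter the criterion.

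Fourth, in the model of Tian and Zhu (CRRA utility, a constant hazard rate and zero interest) we find the limit that minimizes the risk (Proposition 7). It is a leverage limit, and it is best for every initial wealth and every depth of fall. When $\delta>0$ and $R>1$, the dollar cap approaches the largest possible risk as wealth grows.

Concave limits were introduced by Zariphopoulou (1994). Grossman and Vila (1992), Vila and Zariphopoulou (1997) and Tian and Zhu (2022a, 2022b) study value functions and policies under such limits. Basak and Shapiro (2001) and Cuoco, He and Isaenko (2008) ask whether Value-at-Risk limits reduce risk taking. Dybvig (1995) forbids declines in consumption directly. Young (2004) and Bayraktar and Young (2007) choose a portfolio to control lifetime minimum wealth when the spending rule is given. In our problem the limit is chosen and spending responds to it.

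Several ingredients are classical. Proposition 1 is an Euler equation of the kind found in Hall (1978), Cvitanić and Karatzas (1992) and Cuoco (1997); we prove the version we need. Proposition 2 combines it with Doob's maximal identity (see Nikeghbali and Yor, 2006), and its all-bond case is implicit in Yaari (1965). The comparison of volatilities through convexity follows Hajek (1985). To our knowledge, the sign rule, the critical slopes and the optimality of a leverage limit are new.

Section 2 sets up the model. Section 3 characterizes optimal consumption and states two design problems, which Sections 4 and 5 solve. Section 6 gives applications and Section 7 concludes. Proofs are in Appendices A and B.

## 2 A Portfolio Choice Problem with a Risk Limit

### 2.1 Investment opportunities

Information is the augmented filtration of a finite-dimensional Brownian motion $Z$. A bond pays a constant rate $r\ge0$. The stocks have excess returns $\sigma_t\,d\tilde Z_t$, where $d\tilde Z_t=\theta_t\,dt+dZ_t$. The matrix $\sigma$ and the vector $\theta$ are progressively measurable, and $\int_0^t|\theta_s|^2ds<\infty$. We call this the *general market*. It may be incomplete.

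The *Black–Scholes market* has one stock, one Brownian motion, and constants $\sigma>0$ and $\theta>0$. We then write $\mu=\sigma\theta$ and $\kappa=\theta^2/2$.

### 2.2 Retiree

The death time $\tau$ is independent of $Z$ and has finite mean. Its hazard rate $\lambda(t)$ is positive and $C^1$. With $\delta\ge0$, set
$$S(t)=e^{-\int_0^t\lambda(s)ds},\qquad D(t)=e^{-\delta t}S(t),\qquad \varepsilon=\delta-r .$$

*Assumption A.* The utility function $u$ is $C^1$ and strictly concave on $(0,\infty)$, with $u'(0+)=\infty$ and $u'(\infty)=0$. For some constant $C$,
$$u(c)-u(c/2)\le C(1+|u(c)|),\qquad c>0.$$

The last condition holds whenever $u$ is bounded below. It also holds for logarithmic utility and for CRRA utility $u(c)=c^{1-R}/(1-R)$, where $R>0$ and $R\neq1$.

### 2.3 Risk limits

A *limit* is a positive concave $C^1$ function $\ell$ on $(0,\infty)$, extended continuously to zero. Let $K_t$ be a progressively measurable closed convex set containing the origin. A plan consists of progressively measurable consumption $c\ge0$ and dollar holdings $X$, with $\int_0^t(c_s+|\sigma_s^\top X_s|^2)ds<\infty$. It is *feasible* if
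$$dW_t=(rW_t-c_t)dt+X_t^\top\sigma_t\,d\tilde Z_t,\qquad W_t\ge0,\qquad X_t\in\ell(W_t)K_t .$$

In the Black–Scholes market we take $K_t=[0,1]$, so that $0\le X_t\le\ell(W_t)$. The risk capacity constraint is $\ell\equiv L$, and a leverage limit is $\ell(w)=bw$. *No limit* means $\ell\equiv1$ and $K_t=\mathbb R$.

Every limit is nondecreasing, and $\ell(w)/w$ is nonincreasing. Feasible plans can therefore be averaged or scaled down, and they stay feasible when extra cash is left in the bond.

The value function is
$$V(W_0)=\sup\ \mathbb E\int_0^\infty D(t)u(c_t)\,dt,\qquad W_0>0,$$
over feasible plans whose utility has an integrable negative part. A plan is *optimal* if it attains this supremum and the supremum is finite. Our results apply whenever an optimal plan exists. Lemma A.1 proves existence in the CRRA cases that we use.

### 2.4 Living standard risk

Proposition 1 shows that optimal consumption is continuous. For $p\in(0,1)$ define
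$$T_p=\inf\{t:\ u'(c_t)\ge u'(c_0)/p\},\qquad \Pi(p)=\mathbb P(T_p<\tau)=\mathbb E\,S(T_p),$$
where $S(\infty)=0$. Thus $\Pi(p)$ is the probability that the retiree lives to see consumption fall to the level $\bar c$ with $u'(c_0)/u'(\bar c)=p$. Under CRRA utility, $\Pi(f^R)$ is the probability of a fall to $fc_0$.

We compare limits at the same $p$. We write $\Pi_\ell$ under the limit $\ell$, $\Pi_L$ under the cap $L$, and $\Pi_\infty$ under no limit.

## 3 Characterization of Optimal Consumption

### 3.1 The general market

**Proposition 1.** *Let $(c,X)$ be optimal in the general market. Then wealth stays positive, $c$ has a positive continuous version, and $V'(W_0)=u'(c_0)$. For some process $\nu$,*
$$\frac{d\,u'(c_t)}{u'(c_t)}=\big[\lambda(t)+\varepsilon-\ell'(W_t)\chi_t\big]dt-\nu_t^\top dZ_t, \tag{1}$$
*where, with $\pi_t=X_t/\ell(W_t)$,*
$$\chi_t=\pi_t^\top\sigma_t(\theta_t-\nu_t)=\max_{k\in K_t}k^\top\sigma_t(\theta_t-\nu_t)\ge0 . \tag{2}$$

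**Proof:** See Appendix A. □

The process $\chi$ is the shadow price of the limit. A dollar saved relaxes the limit by $\ell'$, so $\ell'\chi$ acts as an extra return on saving.

**Proposition 2.** *In the general market, suppose that $e^{-\varepsilon t}S(t)\to0$, which is automatic if $\delta\ge r$. Let $Y_t=e^{-\varepsilon t}S(t)u'(c_t)/u'(c_0)$. Then*
$$\mathbb E\big[e^{-\varepsilon T_p};\,T_p<\tau\big]=p\Big(1-\mathbb E\int_0^{T_p}Y_t\,\ell'(W_t)\chi_t\,dt\Big).$$
*In particular, if $\ell$ is constant, then $\Pi(p)=p$ when $\delta=r$ and $\Pi(p)>p$ when $\delta>r$.*

**Proof:** See Appendix A. □

When $\delta=r$, a dollar cap changes only the source of a fall. Without stocks, consumption declines on a fixed schedule, and the retiree reaches the low level by living long enough. With stocks, bad returns can bring the fall forward and good returns can postpone it. The two effects cancel exactly.

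### 3.2 The Black–Scholes market

From now on the market is Black–Scholes.

**Proposition 3.** *Under any limit, $0\le\nu_t\le\theta$ almost everywhere, and $X_t=\ell(W_t)$ wherever $\nu_t<\theta$. Hence $\chi_t=\sigma(\theta-\nu_t)$. Under no limit, $\nu_t=\theta$ and $\chi_t=0$.*

**Proof:** See Appendix A. □

It follows that $\Pi_\infty$ depends on neither the utility function nor wealth, and we use it as the common benchmark. For a constant hazard rate,
$$\Pi_\infty(p)=p^{\gamma},\qquad \kappa\gamma(\gamma-1)+(\lambda+\varepsilon)\gamma=\lambda,\quad\gamma>0. \tag{3}$$
The number $1-\gamma$ has the sign of $\varepsilon$.

Fix $\delta$ and the hazard rate. We call a limit *safe* if $\Pi_\ell(p)\le\Pi_\infty(p)$ for every $p$, and for every utility function and initial wealth that admit an optimal plan. We study two problems.

*Problem (I).* Which limits are safe?

*Problem (II).* Which limit minimizes the risk of a given CRRA retiree?

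## 4 Solution to Problem (I)

We start with the risk capacity constraint.

**Proposition 4.** *In the Black–Scholes market, let the hazard rate be nondecreasing. For every cap $L$, every optimal plan and every $p\in(0,1)$,*
$$\Pi_L(p)\ge\Pi_\infty(p)\ \text{ if }\delta\ge r,\qquad \Pi_L(p)\le\Pi_\infty(p)\ \text{ if }\delta\le r .$$
*The inequality is strict if $\delta\ne r$ and $\log u'(c)/c\to0$ as $c\to\infty$, as is the case under CRRA utility.*

**Proof:** See Appendix A. □

This covers exponential and Gompertz lifetimes. For general limits, the answer depends only on the slope.

**Proposition 5.** *Consider the Black–Scholes market.*

*(a) Let $\delta>r$ and let the hazard rate be constant. Put*
$$b^*=(1-\gamma)\frac{\mu}{\sigma^2}.$$
*A limit is safe if and only if $\ell'(w)\ge b^*$ for all $w$. If instead $\ell'(w)\le b^*/2$ for all $w$, then $\Pi_\ell\ge\Pi_\infty$ for every optimal plan.*

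*(b) Let $\delta>r$. A limit is safe for every hazard rate if*
$$\ell'(w)\ge\frac{2(\delta-r)}{\mu}\quad\text{for all }w .$$
*When $\delta-r\le\kappa$, this condition is also necessary.*

*(c) Every limit is safe if $\delta=r$, or if $\delta<r$ and the hazard rate is nondecreasing.*

**Proof:** See Appendix A. □

A binding limit has two effects. It lowers the volatility of marginal utility, which increases the risk of an impatient retiree with a nondecreasing hazard rate. It also rewards saving, which reduces the risk. Both effects carry the factor $\theta-\nu_t$, and this is why the criterion does not involve preferences. In the necessity statements, the retiree who is harmed has CRRA utility with $R>1$.

## 5 Solution to Problem (II)

Let utility be CRRA, let the hazard rate be constant, and let $\delta\ge r$. Write $b_M=\mu/(R\sigma^2)$ for the Merton share. For $0\le b\le b_M$ put
$$k_b=\frac1R\Big[\delta+\lambda+(R-1)\Big(r+\mu b-\tfrac12R\sigma^2b^2\Big)\Big].$$

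*Assumption B.* $k_{b_M}>0$.

This is the usual condition for Merton's problem to be well posed. It is automatic when $R>1$.

Under the leverage limit $bw$, the optimal plan is $X=bW$ and $c=k_bW$ (Vila and Zariphopoulou, 1997; see Lemma A.1). We allow $b=0$, the all-bond plan. Here $\nu=R\sigma b$ is constant. By (1), the risk is $p^{\gamma_\nu}$, where $\gamma_\nu$ is the positive root of
$$F_\nu(x)=\tfrac12\nu^2x(x-1)+\Big[\lambda+\varepsilon-\frac{\nu(\theta-\nu)}R\Big]x-\lambda . \tag{4}$$

A general limit has no such closed form. The next result shows that, for a given volatility $\nu_t$, it cannot reward saving more than a leverage limit does.

**Proposition 6.** *In the Black–Scholes market, assume CRRA utility, a constant hazard rate, $r=0$ and Assumption B. Under any limit, $c_t/\ell(W_t)$ is a nondecreasing function of $W_t$, and*
$$\ell'(W_t)\chi_t\le\frac{\nu_t(\theta-\nu_t)}{R}. \tag{5}$$

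**Proof:** See Appendix A. □

If $\gamma\le1-1/R$, put $\gamma^\dagger=\gamma$ and $b^\dagger=b_M$. Otherwise, let $\gamma^\dagger$ be the unique solution in $(\gamma,\infty)$ of
$$\lambda+\delta-\frac{\lambda}{x}=\frac{\kappa}{R\,[2+R(x-1)]},\qquad\text{and put}\quad b^\dagger=\frac{b_M}{2+R(\gamma^\dagger-1)} . \tag{6}$$

**Proposition 7.** *Under the assumptions of Proposition 6, every limit satisfies*
$$\Pi_\ell(p)\ge p^{\gamma^\dagger}\quad\text{for all }W_0>0\text{ and }p\in(0,1).$$
*Equality holds for the leverage limit $\ell(w)=b^\dagger w$. In particular, some limit lowers the retiree's risk if and only if $R(1-\gamma)<1$.*

**Proof:** See Appendix A. □

Equivalently, the leverage limit $b^\dagger$ makes $\min_{t\le\tau}c_t/c_0$ largest in the sense of first-order stochastic dominance.

## 6 Applications to the Retirement Portfolio

### 6.1 Risk at a fixed age

The cap does reduce risk in one sense.

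**Corollary 1.** *In the Black–Scholes market, for each $t$, the ratio $u'(c_t)/u'(c_0)$ is smaller in the convex order under a cap than under no limit.*

**Proof:** See Appendix A. □

This agrees with the variance calculation of Tian and Zhu (2022a). By Proposition 4, however, less dispersion at every age is compatible with a higher lifetime probability of a fall.

### 6.2 Capacity and leverage

**Corollary 2.** *Under the assumptions of Proposition 6, let $\delta>0$ and $a=\lambda/(\lambda+\delta)$.*

*(a) Every limit satisfies $\Pi_\ell(p)\le p^a$, the risk of the all-bond plan. Every cap satisfies $p^\gamma<\Pi_L(p)\le p^a$.*

*(b) If $R>1$, then $\Pi_L(p)\to p^a$ as $W_0\to\infty$. For large $W_0$, the lifetime minimum of consumption, measured in dollars, is first-order stochastically smaller under the cap than under no limit.*

**Proof:** See Appendix A. □

To illustrate, take $\mu=0.1$, $\sigma=0.3$, $\lambda=0.07$, $R=1.5$ and $r=0$, which are values used by Tian and Zhu (2022a). We set $\delta=0.03$.

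| Limit | Probability that consumption ever halves |
|---|---|
| Best limit: 40.7% of wealth | 40.1% |
| Half the Merton share: 37.0% of wealth | 40.2% |
| No limit | 43.9% |
| Any dollar cap | between 43.9% and 48.3% |
| Dollar cap as $W_0\to\infty$ | 48.3% |

Half the Merton share is the leverage limit that Tian and Zhu use for comparison. It is close to the best one.

### 6.3 Implications

With these parameters $b^*\approx0.232$. A limit is safe exactly when each extra dollar of wealth releases at least about 23 cents for the stock. A limit that never releases more than 11 cents lowers the risk of no retiree.

Annuities change the effect of the cap. With a constant hazard rate, suppose that a fixed fraction $\alpha$ of wealth earns fair mortality credits. This replaces $r$ by $r+\alpha\lambda$. By Proposition 4, a cap then lowers the risk of a CRRA retiree exactly when $\delta<r+\alpha\lambda$.

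## 7 Conclusion

For a retiree who adjusts her spending optimally, the safety of a smooth concave limit in the Black–Scholes market is governed by its slope. A dollar cap has slope zero. With a nondecreasing hazard rate it can reduce living standard risk only if $\delta<r$. Under CRRA utility, a constant hazard rate and zero interest, a leverage limit is the best available limit.

These conclusions concern falls from initial consumption in markets without jumps. We have not treated bequest motives, outside income, or falls measured from a later peak.

## Appendix A. Proofs

Write $m_t=D(t)u'(c_t)$, and write $\mathbb E_t$ for conditional expectation at time $t$.

### Proof of Proposition 1

The function $V$ is concave and nondecreasing. Scaling down the optimal plan and using Assumption A gives $V>-\infty$ on $(0,\infty)$. Hence $V$ is finite there.

**Step 1. Positivity.** If $u(0+)=-\infty$, then $c>0$ a.e. Otherwise, mix the optimal plan, with weight $1-\eta$, and the all-bond plan $c^0_t=W_0e^{-t}$, with weight $\eta$. The change in utility divided by $\eta$ is at least $u(c^0)-u(c)$, which is integrable. As $\eta\downarrow0$ it increases to $+\infty$ on $\{c=0\}$. Optimality again gives $c>0$ a.e.

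Let $\mathcal E_t$ be $e^{-rt}$ times the stochastic exponential of $-\int\theta^\top dZ$. Then $\mathcal EW+\int\mathcal Ec\,dt$ is a local martingale. If $W$ reaches zero, its later increments form a nonnegative local martingale started at zero, so $c$ vanishes from then on. Hence $W>0$ at all times.

**Step 2. A local bound.** Define the continuous process
$$G_t=\mathbb E_t\int_t^\infty D(s)[u(c_s)-u(c_s/2)]ds .$$
By concavity,
$$u(c)-u((1-y)c)\le2y\,[u(c)-u(c/2)],\qquad 0\le y\le\tfrac12. \tag{A-1}$$

Let $\phi\ge0$ be bounded and progressively measurable, with bounded support in time. Put $\Lambda_t=\exp(-\eta\int_0^t\phi\,ds)$. The plan $(\Lambda(c+\eta\phi W),\Lambda X)$ has wealth $\Lambda W$ and is feasible. Its change in utility is
$$[u(\Lambda c+\eta\Lambda\phi W)-u(\Lambda c)]-[u(c)-u(\Lambda c)].$$
Divide by $\eta$, and apply Fatou's lemma to the first bracket and (A-1) to the second. Optimality gives $\mathbb E\int\phi\,mW\,dt\le2\,\mathbb E\int\phi\,G\,dt$. Therefore $mW\le2G$ a.e.

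**Step 3. Perturbations.** Define $H$ by $H_0=1$ and
$$dH/H=r\,dt+\ell'(W)\pi^\top\sigma\,d\tilde Z .$$
Let $\zeta$ be the first time at which one of
$$t,\quad W,\quad 1/W,\quad G,\quad H,\quad 1/H,\quad \int_0^t(|\sigma^\top\pi|^2+|\theta|^2)ds$$
reaches $n$. For large $n$ we have $\zeta>0$, and $\zeta\to\infty$ as $n\to\infty$. On $[0,\zeta]$, Step 2 gives $m\le2n^2$ a.e., so $c$ is bounded away from zero.

Take $y\in\mathbb R$ and a bounded progressively measurable $\phi$. Take also a progressively measurable $\rho$ with $\pi+\rho\in K$ and $\int_0^\zeta|\sigma^\top\rho|^2dt$ bounded. For small $\eta>0$, solve on $[0,\zeta]$
$$dW^\eta=(rW^\eta-c-\eta\phi)dt+\ell(W^\eta)(\pi+\eta\rho)^\top\sigma\,d\tilde Z,\qquad W^\eta_0=W_0+\eta y .$$
Here $\ell$ is modified outside $[1/(2n),2n]$ so that $\ell'$ is bounded and continuous. By the Burkholder–Davis–Gundy and Gronwall inequalities, $(W^\eta-W)/\eta\to\Delta$ in $L^2$, uniformly on $[0,\zeta]$, where
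$$d\Delta=\Delta\,dH/H-\phi\,dt+\ell(W)\rho^\top\sigma\,d\tilde Z,\qquad\Delta_0=y .$$
Thus $\Delta_\zeta=H_\zeta(y+N_\zeta-\Phi)$, with
$$\Phi=\int_0^\zeta\frac{\phi}{H}dt,\qquad N_t=\int_0^t\frac{\ell(W)}H\rho^\top\sigma\big(d\tilde Z-\ell'(W)\sigma^\top\pi\,ds\big).$$

Follow the perturbed plan until $\zeta$, or until $|W^\eta-W|=W/2$ if that happens earlier. The latter event has probability $O(\eta^2)$. Then continue with the original plan, scaled by the value of $\min(1,W^\eta/W)$ at that time, and leave any surplus in the bond. This plan is feasible. By (A-1), the loss after the switch is at most $2G(W-W^\eta)^+/W$, evaluated at the switch. Hence
$$\liminf_{\eta\downarrow0}\frac{V(W_0+\eta y)-V(W_0)}\eta\ \ge\ \mathbb E\int_0^\zeta m\phi\,dt-2n^3\,\mathbb E(\Phi-y-N_\zeta)^+ . \tag{A-2}$$

**Step 4. The martingale.** Take $y=0$ and $\rho=0$, and apply (A-2) to $\pm\phi$. This shows that $\Phi\mapsto\mathbb E\int_0^\zeta m\phi\,dt$ is a well-defined linear functional, bounded in $L^1(\mathcal F_\zeta)$. By the Hahn–Banach theorem there is a bounded martingale $M$ such that
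$$\mathbb E\int_0^\zeta m\phi\,dt=\mathbb E[M_\zeta\Phi]=\mathbb E\int_0^\zeta\frac{M\phi}H\,dt .$$
The martingale $M$ is continuous because the filtration is Brownian. So $mH=M$ a.e. on $[0,\zeta]$.

Letting $n\to\infty$, we see that $mH$ has a version that is a continuous nonnegative local martingale. It never vanishes, since it would then stay at zero, whereas $m>0$ a.e. This gives the positive continuous version of $c$. Write the martingale part of $dm/m$ as $-\nu^\top dZ$. Since $mH$ has no drift,
$$dm/m=-\big[r+\ell'(W)\pi^\top\sigma(\theta-\nu)\big]dt-\nu^\top dZ,$$
which is (1).

**Step 5. The remaining conditions.** The variables $\Phi$ are dense in $L^1(\mathcal F_\zeta)$. Indeed, if a bounded $\mathcal F_\zeta$-measurable variable annihilates them all, its continuous martingale vanishes a.e. on $[0,\zeta]$, and hence at $\zeta$. Let $\Phi\to y+N_\zeta$ in (A-2). The right side tends to
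$$\mathbb E[M_\zeta(y+N_\zeta)]=y\,u'(c_0)+\mathbb E\int_0^\zeta m\,\ell(W)\rho^\top\sigma(\theta-\nu)\,dt .$$
The equality follows from Itô's formula, because $M$ is bounded and $N$ has bounded quadratic variation and a drift of bounded total variation.

Taking $\rho=0$ and $y=\pm1$, and using concavity, gives $V'(W_0)=u'(c_0)$. Taking $y=0$ shows that the last integral is nonpositive for every permitted $\rho$, which gives (2). □

### Proof of Proposition 2

By (1), $Y+\int Y\ell'(W)\chi\,dt$ is a local martingale. Up to $T_p$ we have $Y_t\le e^{-\varepsilon t}S(t)/p$, which is bounded and tends to zero. Bounded and monotone convergence give
$$\mathbb E[Y_{T_p};T_p<\infty]=1-\mathbb E\int_0^{T_p}Y\ell'(W)\chi\,dt.$$
By continuity, $Y_{T_p}=e^{-\varepsilon T_p}S(T_p)/p$ and $T_p>0$. The claims follow from the independence of $\tau$. □

### Proof of Proposition 3

Under no limit, (2) forces $\nu=\theta$. Under a limit, (2) gives $X=\ell(W)>0$ where $\nu<\theta$, and $X=0$ where $\nu>\theta$. It therefore suffices to prove that $X\nu\ge0$, and that $\nu=0$ on $\{X=0\}$.

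**Step 1. Marginal utility decreases in wealth.** Fix $t$. Let $V(t,\cdot)$ be the deterministic concave value function of the problem started at $t$, with the same weights $D(s)$. Given the path up to $t$, the continuation of the plan is feasible for that problem.

It is also almost surely optimal. Otherwise, by continuity of $V(t,\cdot)$, one fixed plan starting from a rational wealth $x$ would beat it on an $\mathcal F_t$-event of positive probability on which $W_t\ge x$. Switching to that plan would be an improvement. Proposition 1, applied to the continuation, now gives
$$m_t=V_w(t,W_t)\quad\text{a.s.} \tag{A-3}$$

**Step 2. The sign of $X\nu$.** Fix $s$. Let $Z'$ agree with $Z$ up to $s$ and have independent increments afterwards. Let $W'$ and $m'$ be the same functionals of $Z'$ as $W$ and $m$ are of $Z$. By (A-3),
$$(W_{s+h}-W'_{s+h})(m_{s+h}-m'_{s+h})\le0 .$$
Almost every $s$ is almost surely a Lebesgue point of the drifts of $W$ and $m$, and an $L^2$ Lebesgue point of their volatilities. For such $s$, the product divided by $h$ converges in law to $-2\sigma X_sm_s\nu_s\,\mathcal N^2$, with $\mathcal N$ an independent standard normal variable. Hence $X_s\nu_s\ge0$.

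**Step 3. The set $\{X=0\}$.** Let $B$ be an independent Brownian motion, and put
$$\hat Z=\int1_{\{X\ne0\}}dZ+\int1_{\{X=0\}}dB .$$
This is a Brownian motion in the joint filtration, and $\int X\,dZ=\int X\,d\hat Z$. Since $\ell$ grows at most linearly, $W$ and $X$ are square integrable and $c$ is integrable on bounded time intervals.

Let $\hat c$, $\hat X$ and $\hat W$ be the optional projections on the filtration of $\hat Z$. They satisfy the budget equation driven by $\hat Z$. Jensen's inequality gives $0\le\hat X\le\ell(\hat W)$. So $(\hat c,\hat X)$ is feasible in a copy of the original problem, and its utility is at most $V(W_0)$. By Jensen's inequality and strict concavity, $c=\hat c$ a.e.

The continuous semimartingale $\log m$ is therefore adapted to the filtration of $\hat Z$. It is a semimartingale in that filtration, with martingale part an integral against $\hat Z$. Hence its covariation with $\int1_{\{X=0\}}dZ$ vanishes. That covariation equals $-\int\nu1_{\{X=0\}}dt$, which proves the claim. □

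### A comparison formula

Fix $p$. Put $T=T_p$ and $\xi_t=\log\big(p\,u'(c_t)/u'(c_0)\big)$. Then $\xi_0=\log p$, the time $T$ is the first zero of $\xi$, and
$$d\xi=\big[\lambda+\varepsilon-\sigma\ell'(W)(\theta-\nu)-\tfrac12\nu^2\big]dt-\nu\,dZ. \tag{A-4}$$

Let $\psi$ be the function of Appendix B, so that $\Pi_\infty(p)=\psi(0,\log p)$, and let $Q=\psi_{xx}-\psi_x$. By (A-4) and (B-1), before $T$ the process $S(t)\psi(t,\xi_t)$ has drift $-S(t)(\theta-\nu_t)\Gamma_t$, where
$$\Gamma_t=\tfrac12(\theta+\nu_t)\,Q(t,\xi_t)+\sigma\ell'(W_t)\,\psi_x(t,\xi_t).$$
Stopped at $T$, this process is bounded and converges to $S(T)$. Whenever $\Gamma$ has one sign, localization and monotone convergence give
$$\Pi_\ell(p)-\Pi_\infty(p)=-\mathbb E\int_0^TS(t)(\theta-\nu_t)\Gamma_t\,dt. \tag{A-5}$$

### Proof of Proposition 4

Here $\ell'=0$. The weak inequalities follow from (A-5), Proposition 3 and Lemma B.1. For strictness, Lemma B.1(c) shows that it suffices to rule out $\nu=\theta$ a.e. before $T$.

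Suppose that this equality holds. Then, up to $T$,
$$\xi_t=\log p+\int_0^t(\lambda+\varepsilon-\kappa)ds-\theta Z_t.$$
Fix $\eta>0$ with $\theta\eta<-\log p$, and let
$$E_n=\{|Z_t-nt|\le\eta\text{ for all }t\le1\}.$$
The Cameron–Martin formula and symmetry give $\mathbb P(E_n)\ge e^{-n^2/2}\,\mathbb P(E_0)$.

For large $n$, on $E_n$ we have $T>1$, and $\xi_t\le-\theta n/4$ for $t\in[1/2,1]$. Since $\log u'(c)/c\to0$, there are constants $a_n\to\infty$ such that $\int_0^1e^{-rt}c_t\,dt\ge na_n$ on $E_n$. On the other hand, $W_1\ge0$ implies
$$\int_0^1e^{-rt}c_t\,dt\le W_0+\mu L+\sigma\int_0^1e^{-rt}X_t\,dZ_t .$$
Because $X\le L$, the exponential martingale inequality gives $\mathbb P(E_n)\le\exp(-Cn^2a_n^2)$ for some $C>0$ and all large $n$. This contradicts the lower bound. □

We need two lemmas for Proposition 5.

**Lemma A.1.** *Assume CRRA utility, a constant hazard rate and Assumption B. An optimal plan exists under every limit. Under the leverage limit $b\in[0,b_M]$, the plan $X=bW$, $c=k_bW$ is optimal, with value $V_b(w)=k_b^{-R}u(w)$. For $b=b_M$ it is also optimal under no limit.*

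**Proof.** For the stated plan, $dm/m=-(r+b\chi)dt-R\sigma b\,dZ$ with $\chi=\mu-R\sigma^2b\ge0$. For any other plan $(c',X')$, the nonnegative process $mW'+\int mc'\,dt$ has drift $m\chi(X'-bW')$. This drift is nonpositive under the leverage limit, and it is zero if $b=b_M$. Hence
$$\mathbb E\int mc'\,dt\le m_0W_0=\mathbb E\int mc\,dt,$$
and concavity of $u$ proves optimality. The value is a direct calculation.

Under a general limit, take a maximizing sequence. On bounded time intervals the holdings are bounded in $L^2$ and consumption is bounded in $L^1$. By the lemmas of Mazur and Komlós, suitable convex combinations converge a.e., and their holdings also converge locally in $L^2$. By Fatou's lemma, the limiting plan has wealth at least the upper limit of their wealths. It is feasible because $\ell$ is nondecreasing.

If $R>1$, then $u<0$ and Fatou's lemma gives optimality. If $R<1$, Assumption B also holds for a slightly smaller $R$. The utilities of feasible plans are then bounded in $L^q(D\,dt\,d\mathbb P)$ for some $q>1$, and uniform integrability gives optimality. □

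**Lemma A.2.** *Assume CRRA utility with $R>1$, a constant hazard rate and $\delta\ge r$. Suppose that $b=\lim_{w\to\infty}\ell'(w)<b_M$, and let $\nu=R\sigma b$. As $W_0\to\infty$,*
$$c_0/W_0\to k_b,\qquad \liminf\Pi_\ell(p)\ge p^{\gamma_\nu}.$$

**Proof.** For $b'\in(b,b_M)$ there is $A\ge0$ with $bw\le\ell(w)\le A+b'w$. Adding $A/b'$ to the bond account makes a plan that is feasible under $\ell$ feasible under the leverage limit $b'$. Hence
$$V_b(w)\le V(w)\le V_{b'}(w+A/b').$$
Letting $W_0\to\infty$ and then $b'\downarrow b$ gives $W_0^{R-1}V(W_0x)\to V_b(x)$ for every $x>0$. The derivatives of these concave functions also converge. By Proposition 1, $c_0/W_0\to k_b$.

Let $c^b$ be optimal consumption under the leverage limit $b$ from unit wealth. The average of $c$ and $W_0c^b$ is feasible under $\ell$. Therefore
$$0\le\mathbb E\int D\Big[u\Big(\frac{c/W_0+c^b}2\Big)-\frac{u(c/W_0)+u(c^b)}2\Big]dt\le\frac{W_0^{R-1}V(W_0)-V_b(1)}2\to0 .$$
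By strict concavity, every sequence $W_0\to\infty$ has a subsequence along which $c/W_0\to c^b$ a.e.

The process $c^b$ is a geometric Brownian motion, or a strictly decreasing exponential if $b=0$. So it spends positive time strictly below $p^{1/R}c^b_0$ immediately after its hitting time $T^b$ of that level. Thus $\limsup T_p\le T^b$ a.s. along the subsequence. Fatou's lemma gives $\liminf\Pi_\ell(p)\ge\mathbb E\,S(T^b)=p^{\gamma_\nu}$. □

### Proof of Proposition 5

**(a)** Here $\psi=e^{\gamma x}$ with $\gamma<1$, so
$$\Gamma_t=\gamma e^{\gamma\xi_t}\big[\sigma\ell'(W_t)-\tfrac12(1-\gamma)(\theta+\nu_t)\big].$$
Since $0\le\nu\le\theta$, we have $\Gamma\ge0$ if $\ell'\ge b^*$, and $\Gamma\le0$ if $\ell'\le b^*/2$. Formula (A-5) proves both sufficiency claims.

Conversely, suppose that $\ell'<b^*$ somewhere. By concavity, $b=\lim_{w\to\infty}\ell'(w)<b^*$. For $\nu=R\sigma b<\theta$, equations (3) and (4) give
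$$F_\nu(\gamma)=\gamma(\theta-\nu)\big[\tfrac12(1-\gamma)(\theta+\nu)-\sigma b\big].$$
If $b=0$, this is positive for every $R>1$. If $b>0$, it is positive for $R$ slightly below $\mu/(\sigma^2b)$, a number that exceeds one because $b<b^*<\mu/\sigma^2$. In either case $\gamma_\nu<\gamma$. By Lemmas A.1 and A.2, $\Pi_\ell(p)>p^\gamma$ for large $W_0$, so the limit is not safe.

**(b)** By Lemma B.1(b) and $0\le\nu\le\theta$,
$$\Gamma\ge\Big(\sigma\ell'-\frac{\theta\varepsilon}\kappa\Big)\psi_x=\sigma\Big(\ell'-\frac{2\varepsilon}\mu\Big)\psi_x\ge0 .$$
Formula (A-5) proves sufficiency. If $\varepsilon\le\kappa$, let a constant hazard rate tend to zero in (3). Then $\gamma\to1-\varepsilon/\kappa$ and $b^*\to2\varepsilon/\mu$. Necessity follows from part (a).

**(c)** In both cases Lemma B.1 gives $Q\ge0$. Hence $\Gamma\ge0$, and (A-5) applies. □

### Proof of Proposition 6

Let $w_1<w_2$. Put
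$$s=\ell(w_2)/\ell(w_1)\ge1,\qquad g(w)=w_2+s(w-w_1).$$
Since $\ell(w)/w$ is nonincreasing, $g(0)\ge0$. Hence $g(w)\ge w$ for all $w\ge0$.

Change variables from $(W,c,X)$ to $(g^{-1}(W),c/s,X/s)$. Because $r=0$, the budget equation is unchanged. The new problem has wealth floor $g^{-1}(0)\le0$, limit $\tilde\ell=(\ell\circ g)/s$, and value function $\tilde V=s^{R-1}V\circ g$.

We have $\tilde\ell(w_1)=\ell(w_1)$ and $\tilde\ell'(w)=\ell'(g(w))\le\ell'(w)$. So $\tilde\ell\ge\ell$ on $[0,w_1]$, and $\tilde\ell\le\ell$ on $[w_1,\infty)$.

Let $\zeta$ be the first time that wealth equals $w_1$. By the strong Markov property and the constant hazard rate,
$$V(w)=\sup\mathbb E\Big[\int_0^\zeta D(t)u(c_t)dt+D(\zeta)V(w_1)\Big],$$
and the same holds for $\tilde V$. Put $d=\tilde V(w_1)-V(w_1)$, and recall that $0\le D(\zeta)\le1$.

**Case 1: $d\ge0$.** Starting above $w_1$, every plan for the new problem is feasible for the original one up to $\zeta$. Hence $\tilde V-V\le d$ on $[w_1,\infty)$.

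**Case 2: $d\le0$.** Starting below $w_1$, every plan for the original problem is feasible for the new one up to $\zeta$. Hence $\tilde V-V\ge d$ on $(0,w_1]$.

By Lemma A.1 and Proposition 1, $V$ is differentiable. In both cases $\tilde V'(w_1)\le V'(w_1)$, that is, $s^RV'(w_2)\le V'(w_1)$. Thus $V'(w)^{-1/R}/\ell(w)$ is nondecreasing. By (A-3), $c_t=V'(W_t)^{-1/R}$, which proves the first claim.

The increments of $\log c-\log\ell(W)$ and of $W$ therefore have nonnegative products. Summing along refining partitions of any time interval gives
$$\sigma X\Big(\frac\nu R-\frac{\sigma X\ell'(W)}{\ell(W)}\Big)\ge0\quad\text{a.e.}$$
Where $\nu<\theta$ we have $X=\ell(W)$, so $\sigma\ell'(W)\le\nu/R$. Multiplying by $\theta-\nu$ gives (5). □

### Proof of Proposition 7

For $x>0$,
$$\partial_\nu F_\nu(x)=\frac xR\big[\nu\,(2+R(x-1))-\theta\big].$$
If $\gamma\le1-1/R$, then $F_\nu(\gamma)$ is minimized over $[0,\theta]$ at $\nu=\theta$, where it is zero.

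Otherwise, for $x\ge\gamma$ the minimizer is $\theta/[2+R(x-1)]<\theta$. The minimum, divided by $x$, is the left side of the equation in (6) minus its right side. This difference is strictly increasing in $x$, negative at $\gamma$, and positive for large $x$. So $\gamma^\dagger$ is well defined.

In both cases $F_\nu(\gamma^\dagger)\ge0$ for all $\nu\in[0,\theta]$, with equality at $\nu=R\sigma b^\dagger$. By (A-4) and (5), the proportional drift of $\exp(-\lambda t+\gamma^\dagger\xi_t)$ is at least $F_{\nu_t}(\gamma^\dagger)\ge0$. Stopped at $T$, this process is a bounded submartingale with limit $S(T)$. Hence $\Pi_\ell(p)\ge p^{\gamma^\dagger}$. Equality for $b^\dagger$ follows from Lemma A.1 and (4). □

### Proof of Corollary 1

Under a cap, $Y$ is the stochastic exponential of $-\int\nu\,dZ$. By a time change, $Y_t$ is the value of the martingale $e^{B_s-s/2}$ at a stopping time no larger than $\theta^2t$, for a Brownian motion $B$. Under no limit that time equals $\theta^2t$. Optional sampling and Jensen's inequality give the convex order. Finally, $u'(c_t)/u'(c_0)$ is the same deterministic multiple of $Y_t$ in both cases. □

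### Proof of Corollary 2

By (A-4), $\exp(-\lambda t+a\xi_t)$ has proportional drift $\frac12\nu^2a(a-1)-a\ell'\chi\le0$. Hence $\Pi_\ell(p)\le p^a$. The strict lower bound in (a) is Proposition 4.

Lemma A.2 with $b=0$ gives the limit in (b). It also gives $c_0/W_0\to k_0<k_{b_M}$. For large $W_0$, initial consumption is therefore lower under the cap than under no limit. By (a), $\min_{t\le\tau}c_t/c_0$ is also stochastically smaller, and the last claim follows. □

## Appendix B. The Risk Under No Limit

Start the process $d\xi=(\lambda(s)+\varepsilon-\kappa)ds-\theta\,dZ$ from $\xi_t=x\le0$. Let $T$ be its first zero, and put
$$\psi(t,x)=\mathbb E[S(T)/S(t)],\qquad Q=\psi_{xx}-\psi_x .$$

**Lemma B.1.** *The function $\psi$ is continuous and nondecreasing in $x$, with $\psi(t,0)=1$. For $x<0$ it is a classical solution of*
$$\mathcal A\psi:=\psi_t+\kappa(\psi_{xx}-\psi_x)+(\lambda+\varepsilon)\psi_x-\lambda\psi=0. \tag{B-1}$$

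*(a) If $\varepsilon=0$, then $\psi=e^x$ and $Q=0$.*

*(b) If $\varepsilon>0$, then $\kappa Q+\varepsilon\psi_x\ge0$.*

*(c) If $\varepsilon\neq0$ and $\lambda$ is nondecreasing, then $\varepsilon Q<0$ for $x<0$.*

**Proof.** Let $\psi^n$ be the same function for the hazard rate $\lambda(\min(t,n))$. Then $\psi^n(n,x)=e^{\gamma_nx}$, where $\gamma_n$ solves (3) with hazard rate $\lambda(n)$.

On $[0,n]\times(-\infty,0]$, equation (B-1) is uniformly parabolic with Lipschitz coefficients. The terminal data and the boundary value $1$ are compatible to first order. By Schauder theory (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968, Theorem IV.5.2), there is a solution whose derivatives up to $\partial_t$ and $\partial_{xx}$ are bounded and continuous up to the boundary. The Feynman–Kac formula identifies it with $\psi^n$.

The coefficients do not depend on $x$, so $\psi^n_x$ and $Q^n=\psi^n_{xx}-\psi^n_x$ also solve (B-1) in the interior. The hitting time decreases in $x$, so $\psi^n_x\ge0$. Moreover $|\psi^n-\psi|\le S(n)/S(t)$ for $t\le n$. By interior estimates the derivatives converge locally for $x<0$. This proves the opening statements, and weak inequalities for $\psi^n$ pass to $\psi$.

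At $x=0$, equation (B-1) gives
$$\kappa Q^n(t,0)=\lambda(t)-(\lambda(t)+\varepsilon)\,\psi^n_x(t,0). \tag{B-2}$$

**(a)** We have $\mathcal Ae^x=\varepsilon e^x=0$ and $\gamma_n=1$, so $\psi^n=e^x$.

**(b)** Now $\mathcal Ae^x>0$ and $\gamma_n<1$. Comparison gives $\psi^n\ge e^x$, and so $\psi^n_x(t,0)\le1$. By (B-2), the function $\kappa Q^n+\varepsilon\psi^n_x$ equals $\lambda(1-\psi^n_x)\ge0$ at $x=0$. At $t=n$ it equals $\lambda(n)(1-\gamma_n)e^{\gamma_nx}>0$. The maximum principle gives (b).

**(c)** We first show that $\varepsilon Q^n(t_0,0)\le0$ for each $t_0\le n$. If $\lambda(t_0)+\varepsilon\le0$, then $\varepsilon<0$ and the claim follows from (B-2). Otherwise put $a=\lambda(t_0)/(\lambda(t_0)+\varepsilon)$. Then
$$\mathcal Ae^{ax}=(a-1)\big[\kappa a+\lambda(t)-\lambda(t_0)\big]e^{ax},$$
which has the sign of $-\varepsilon$ for $t\ge t_0$.

If $\varepsilon>0$, this sign at $t=n$ shows that $a\le\gamma_n$. Comparison on $[t_0,n]$ gives $\psi^n\le e^{ax}$, and so $\psi^n_x(t_0,0)\ge a$. If $\varepsilon<0$, all three inequalities are reversed. In both cases (B-2) gives the claim.

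At $t=n$ we have $\varepsilon Q^n=\varepsilon\gamma_n(\gamma_n-1)e^{\gamma_nx}<0$. The maximum principle gives $\varepsilon Q^n\le0$, and hence $\varepsilon Q\le0$.

Suppose that $Q(t_0,x_0)=0$ for some $x_0<0$. By the strong maximum principle, $Q=0$ for all $t\ge t_0$. Since $\psi(t,-\infty)=0$ and $\psi(t,0)=1$, this forces $\psi=e^x$ for $t\ge t_0$. That contradicts $\mathcal Ae^x=\varepsilon e^x\neq0$. □

## References

Basak, S., and A. Shapiro (2001). Value-at-risk-based risk management: optimal policies and asset prices. *Review of Financial Studies* 14, 371–405.

Bayraktar, E., and V. R. Young (2007). Correspondence between lifetime minimum wealth and utility of consumption. *Finance and Stochastics* 11, 213–236.

Cuoco, D. (1997). Optimal consumption and equilibrium prices with portfolio constraints and stochastic income. *Journal of Economic Theory* 72, 33–73.

Cuoco, D., H. He, and S. Isaenko (2008). Optimal dynamic trading strategies with risk limits. *Operations Research* 56, 358–368.

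Cvitanić, J., and I. Karatzas (1992). Convex duality in constrained portfolio optimization. *Annals of Applied Probability* 2, 767–818.

Dybvig, P. H. (1995). Duesenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living. *Review of Economic Studies* 62, 287–313.

Grossman, S. J., and J.-L. Vila (1992). Optimal dynamic trading with leverage constraints. *Journal of Financial and Quantitative Analysis* 27, 151–168.

Hajek, B. (1985). Mean stochastic comparison of diffusions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 68, 315–329.

Hall, R. E. (1978). Stochastic implications of the life cycle–permanent income hypothesis: theory and evidence. *Journal of Political Economy* 86, 971–987.

Ladyzhenskaya, O. A., V. A. Solonnikov, and N. N. Ural'tseva (1968). *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society.

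Nikeghbali, A., and M. Yor (2006). Doob's maximal identity, multiplicative decompositions and enlargements of filtrations. *Illinois Journal of Mathematics* 50, 791–814.

Tian, W., and Z. Zhu (2022a). A portfolio choice problem under risk capacity constraint. *Annals of Finance* 18. arXiv:2005.13741.

Tian, W., and Z. Zhu (2022b). Smoothness of the value function for optimal consumption model with consumption-wealth utility and borrowing constraint. arXiv:2210.01016.

Vila, J.-L., and T. Zariphopoulou (1997). Optimal consumption and portfolio choice with borrowing constraints. *Journal of Economic Theory* 77, 402–431.

Yaari, M. E. (1965). Uncertain lifetime, life insurance, and the theory of the consumer. *Review of Economic Studies* 32, 137–150.

Young, V. R. (2004). Optimal investment strategy to minimize the probability of lifetime ruin. *North American Actuarial Journal* 8(4), 106–126.

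Zariphopoulou, T. (1994). Consumption-investment models with constraints. *SIAM Journal on Control and Optimization* 32, 59–85.
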